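# Latent States Cost a Burn-in: Polynomial √T Regret against the Optimal Policy, with an Unknown Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose contexts and rewards are emitted by a finite hidden Markov chain. Regret is measured against the best history-dependent policy that knows the model. We give a single strategy, which knows neither the number of states nor any conditioning constant, whose regret is a polynomial multiple of $\sqrt T\ln^4T$ plus a burn-in independent of $T$. The burn-in is polynomial in a condition number. This number is finite for every finite partially observable decision process with positive transitions, with no rank assumption. When actions do not affect the chain, it is polynomial in the usual spectral constants, even if the transition matrix is singular. In particular, the $T^{2/3}$ bound of Zhou et al. (2021) for regime-switching bandits improves to $\sqrt T$ with polynomial constants, which answers their open question. Two lower bounds show that a polynomial burn-in is unavoidable, and that under the same spectral conditions no polynomial bound beats $T^{2/3}$ once actions affect the chain. The main tool is an expansion of the likelihood that does not require identifiable parameters.

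## 1. Introduction and Related Works

In a bandit problem with latent state dynamics, a reward is also an observation of the hidden state. A good policy filters the state from contexts and rewards, and sometimes pulls an arm only to locate it. We ask how fast such a policy can be learned.

**Motivation.** Li and Stoltz (2026) consider linear rewards that depend on a hidden Markov state. They obtain regret $T^{7/8}$, and $T^{3/4}$ in the simpler model of Nelson et al. (2022), and ask what the right rates are. Their benchmark filters the state from contexts only. They point out that using continuous rewards for filtering is difficult. We compete with the optimal policy. We also require polynomial constants, since exponential constants can conceal an exhaustive search over action sequences.

**Specific literature review.** The closest work is by Zhou et al. (2021), on Bernoulli arms driven by a common hidden chain. They assume a positive invertible transition matrix and a mean-reward matrix of full row rank. They prove a $T^{2/3}$ bound against the optimal policy and leave the gap to $\sqrt T$ open. Xiong et al. (2022) obtain the same rate for partially observable Markov decision processes [POMDPs].

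Rates of order $\sqrt T$ are known against memoryless policies (Azizzadenesheli et al., 2016) and for bandits with latent linear dynamics (Hwang et al., 2026). They are also known against the optimal policy when each single observation has linearly independent laws across states (Liu et al., 2022; Russo et al., 2025a,b). A Bernoulli arm cannot meet that condition with three or more states.

When the state is revealed only through several steps of deliberate exploration, Chen et al. (2023) show that polynomial bounds for episodic POMDPs cannot beat $T^{2/3}$. With no revealing condition, learning can take exponential time (Krishnamurthy et al., 2016). One might therefore expect $T^{2/3}$ to be the true polynomial rate for regime-switching bandits. We show that it is not.

### Main Contributions; Comparison to Zhou et al. (2021)

**Contribution 1: A general upper bound.** Theorem 4.1 applies to latent models that forget their initial state, controlled or not. The coefficient of $\sqrt T$ is polynomial in the size of the model and the span of its value functions, as in a fully observed problem. Conditioning enters only through an additive term. The number of states is unknown.

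**Contribution 2: Uncontrolled chains.** For these chains, the additive term is polynomial as soon as the arms jointly separate the states (Corollary 4.2). No single arm has to do so, and the transition matrix may be singular. The result extends to the model of Li and Stoltz with Gaussian noise (Corollary 4.3).

**Contribution 3: Lower bounds.** Theorem 4.4 shows that the additive term must be polynomial in the condition number. It also shows that Contribution 2 fails for controlled chains, where the exponent is at least $2/3$.

**Borrowed ideas.** Optimism over likelihood-based confidence sets follows Liu et al. (2022). Penalized optimism appears in Bartlett and Tewari (2009) and Maillard et al. (2013). Our matrix representation is a two-sided version of observable operators (Jaeger, 2000; Hsu et al., 2012). Localizing first and then solving a nearly linear problem goes back to Le Cam's one-step estimator, and Jun et al. (2019) use this plan for low-rank bandits. The new ingredient is Lemma C.1, which makes the plan work without identifiability.

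### Outline

Section 2 gives the setting, Section 3 the strategy, and Section 4 the results with a proof sketch. Complete proofs are in Appendices A–F.

## 2. Setting, Notation, and Regret Definition

**Notation.** Laws on $[H]=\{1,\dots,H\}$ are row vectors, and $\mathbf 1$ is a column of ones. The letter $C$ denotes numerical constants that may change from line to line.

### 2.1. Latent Dynamic and Learning Protocol

Fix a context space $\mathcal X$, a set $\mathcal A$ of $K$ actions, and a reward set $\mathcal R\subseteq[0,1]$. The spaces $\mathcal X$ and $\mathcal R$ carry $\sigma$-finite measures $dx$ and $dr$, which are counting measures in the finite case. A *letter* is a triple $z=(x,a,r)\in\mathcal Z=\mathcal X\times\mathcal A\times\mathcal R$. A *word* is a finite, possibly empty, sequence of letters. We write $dz$ for the product of $dx$, the uniform probability on $\mathcal A$, and $dr$.

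A *model* $\theta$ consists of a number of states $H$, an initial law $b_1$, context densities $\nu_h$, reward densities $f_h(\cdot\mid x,a)$, and stochastic matrices $M_a$. The first state is $h_1\sim b_1$. In round $t$, the learner sees $x_t\sim\nu_{h_t}$, plays $a_t$, and sees $r_t\sim f_{h_t}(\cdot\mid x_t,a_t)$. Then $h_{t+1}\sim M_{a_t}(h_t,\cdot)$. States are never shown.

The model is a *hidden Markov bandit* if $M_a=M$ for all $a$. In every model, we set
$$q_h(z)=\nu_h(x)f_h(r\mid x,a),\qquad B_z(h,h')=q_h(z)M_a(h,h'),\qquad B_{z_1\cdots z_n}=B_{z_1}\cdots B_{z_n}.$$

**Assumption 2.1 (emission space).** The learner knows a $J$-dimensional space $\mathcal V$ of functions on $\mathcal Z$ that contains every map $z\mapsto B_z(h,h')$, and on which $\|f\|_1=\int|f|\,dz$ is a norm.

All models below satisfy this assumption. It is no restriction when $\mathcal Z$ is finite, with $J=|\mathcal Z|$. For a hidden Markov bandit with binary rewards whose means are linear in $d$ known features, one may take $J\le(d+1)|\mathcal X|$.

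### 2.2. Regret against the Optimal Policy

After a word $w$, a belief $b$ becomes $b\cdot w=bB_w/(bB_w\mathbf 1)$, defined arbitrarily if the denominator vanishes. Let $V_n(b)$ be the largest expected reward of any history-dependent policy over $n$ rounds, started from $b$. It is convex in $b$, as a supremum of linear functions. Dynamic programming gives $V_0=0$ and
$$V_{n+1}(b)=\int\max_{a\in\mathcal A}\Big\{\int\big(r+V_n(b\cdot z)\big)\,bB_z\mathbf 1\,dr\Big\}dx.\tag{1}$$
The regret and the span parameter are
$$R_T=V_T(b_1)-\sum_{t=1}^Tr_t,\qquad S=1+\Big\lceil\sup_{n,b,b'}\big(V_n(b)-V_n(b')\big)\Big\rceil .$$
For the models considered below, $S$ is finite, and there is a *gain* $g\in[0,1]$ with $|V_n(b)-ng|\le S$ for all $n,b$ (Lemma A.2). Thus $R_T$ differs by at most $S$ from the regret $Tg-\sum_tr_t$ of Zhou et al. (2021).

### 2.3. A Condition Number

Let $\bar M=\int B_z\,dz$ be the transition matrix under uniformly random actions. Condition (C1) below gives it a unique stationary law $\pi$. Then $p(w)=\pi B_w\mathbf 1$ is the stationary density of the word $w$, and $\int p(zw)\,dz=\int p(wz)\,dz=p(w)$.

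A *test* of length $m$ is a measurable map $\phi:\mathcal Z^m\to[-1,1]$. A test written inside $p$ is integrated out. For instance, $p(u\phi)=\int p(uy)\phi(y)\,dy$.

**Definition 2.2.** Let $\kappa\ge1$. A model is *$\kappa$-regular* if the following hold.

- **(C1) Forgetting.** For some integer $1\le\ell\le\kappa$, all words $w$ of length $\ell$ and all $h,h'$ satisfy $B_w(h,h')\ge\kappa^{-1}(B_w\mathbf 1)(h)$.
- **(C2) No very rare letters.** For $f\in\mathcal V$ and $p(z)>0$, we have $|f(z)|\le\kappa\,p(z)\|f\|_1$.
- **(C3) Splicing.** There are tests $\phi_1,\dots,\phi_H,\psi_1,\dots,\psi_H$ of length at most $\kappa$, and functions $W_{ij}\in\mathcal V$ with $\sum_{i,j}|W_{ij}(z)|\le\kappa\,p(z)$, such that for all words $u,v$ and all letters $z$,
$$p(uzv)=\sum_{i,j}p(u\phi_i)\,W_{ij}(z)\,p(\psi_jv).\tag{2}$$

Identity (2) rebuilds the density of a word from two shorter experiments. In one, the left part is followed by random play. In the other, the right part is preceded by random play.

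To compare with the usual constants, let
$$\epsilon=\min_{a,h,h'}M_a(h,h'),\qquad \alpha=\min_{\|c\|_\infty=1}\Big\|\sum_hc_hq_h\Big\|_1 .$$
For finite $\mathcal Z$, let $p_{\min}$ be the smallest nonzero stationary probability of a letter.

**Proposition 2.3.**

1. If $\epsilon>0$, then (C1) holds with $\ell=1$ and $\kappa=1/\epsilon$. It also holds, for some $\kappa$, in any hidden Markov bandit with $M$ irreducible and aperiodic and with $q_h\le c\,q_{h'}$ for some $c$ and all $h,h'$.
2. If $\mathcal Z$ is finite, then (C2) holds with $\kappa=1/p_{\min}$.
3. Every model satisfying (C1) satisfies (C3) for some finite $\kappa$.
4. A hidden Markov bandit with $\alpha,\epsilon>0$ satisfies (C3) with $\kappa=(\alpha\epsilon)^{-2}$.

In particular, every finite model with positive transitions is regular for some $\kappa$, whether or not it is identifiable.

## 3. Algorithm: Staged Penalized Optimism after a Random Warm-up

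Fix $T$ and $\delta\in(0,1)$. With $c_0$ a large enough numerical constant, set
$$\bar\kappa=\lceil T^{1/168}\rceil,\qquad \beta=4J\ln(12T^2/\delta),\qquad N=\big\lceil c_0\,\beta\sqrt T\ln^3(2T)\big\rceil .$$
Write $H_\theta,S_\theta,g_\theta$ for the number of states, span parameter and gain of $\theta$. We compare models with equally many states through the norm
$$\|(b,B)\|=\max\Big\{\|b\|_1,\ \max_h\int\max_a\sum_{h'}\int|B_z(h,h')|\,dr\,dx\Big\}.$$
For each pair $(H,S)$, take a maximal $\delta/(4T^2)$-separated set among the $\bar\kappa$-regular models with these two values. Let $\Theta$ be the union of these sets. It is finite (Appendix D).

The likelihood of $\theta$ is $\mathcal L_t(\theta)=b_1^\theta B^\theta_{z_1\cdots z_t}\mathbf 1$. The confidence sets are
$$\mathcal C_t=\Big\{\theta\in\Theta:\ \mathcal L_s(\theta)\ge\max_{\theta'\in\Theta}e^{-\beta H_{\theta'}^2}\mathcal L_s(\theta')\ \text{ for all }s\le t\Big\}.$$

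> **Box A: Staged penalized optimism**
>
> **Inputs:** the space $\mathcal V$, the horizon $T$, the risk $\delta$.
>
> **Warm-up:** play uniformly at random for $\min\{N,T\}$ rounds.
>
> Split the remaining rounds into stages of length $\lceil\sqrt T\rceil$, the last possibly shorter. **For** each stage $k$, starting at round $t_k$:
>
> 1. Pick $\theta_k\in\mathcal C_{t_k-1}$ maximizing $g_\theta-4H_\theta^2S_\theta^2/\sqrt T$. If the set is empty, play a fixed action.
> 2. In each round $t$ of the stage, compute the belief of $\theta_k$ from all past letters. Observe $x_t$ and play the maximizer in (1) for $\theta_k$, with $n=T-t$.

## 4. Regret Bounds

### 4.1. Regret Bound for All Regular Models

**Theorem 4.1.** On every $\kappa$-regular model with $H$ states and span parameter $S$, the strategy of Box A satisfies, with probability at least $1-\delta$,
$$R_T\le 5H^2S^2\sqrt T+C\,H^6J^5\sqrt T\,\ln^4(2JT/\delta)+\kappa^{168}.$$

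The strategy knows none of $H$, $S$, $\kappa$. The exponent of $T$ is optimal, because ordinary Bernoulli bandits are the case $H=1$. We have not optimized the other exponents.

### 4.2. Consequences for Hidden Markov Bandits

Proposition 2.3 and the bound $S\le2+1/\epsilon$ from Lemma A.2 give the following.

**Corollary 4.2.** On every finite hidden Markov bandit with $\alpha,\epsilon>0$, with probability at least $1-\delta$,
$$R_T\le C\Big(\frac{H^2}{\epsilon^2}+H^6J^5\ln^4\frac{2JT}{\delta}\Big)\sqrt T+\max\Big\{\frac1{(\alpha\epsilon)^2},\frac1{p_{\min}}\Big\}^{168}.$$

**Comparison to Zhou et al. (2021).** Their model has no contexts and has Bernoulli means $\mu_{h,a}\in[\mu_0,1-\mu_0]$ for some $\mu_0>0$. Their rank assumption says that the $H$-th singular value $\sigma_H$ of $(\mu_{h,a})$ is positive. Here $J=2K$ and $p_{\min}\ge\mu_0/K$. Keeping only letters with $r=1$ gives $\|\sum_hc_hq_h\|_1\ge\|c\mu\|_1/K$, so $\alpha\ge\sigma_H/K$. Corollary 4.2 therefore gives a $\sqrt T$ bound with polynomial constants, without invertibility of $M$. If the rank assumption is dropped too, Theorem 4.1 gives the same leading term with a different burn-in.

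**Corollary 4.3.** Consider a hidden Markov bandit with $\alpha,\epsilon>0$ and finitely many contexts, each of stationary probability at least $\nu_0>0$. Let the rewards be
$$r_t=\varphi(a_t,x_t)^\top\vartheta_{h_t}+\sigma\eta_t,$$
with means in $[-1,1]$, independent standard Gaussian $\eta_t$, and known $\sigma>0$. For $T\ge2$, a strategy that knows only $\mathcal X,\mathcal A,\sigma,T$ achieves
$$\mathbb E R_T\le C_\sigma\,\mathrm{poly}\big(H,|\mathcal X|,K,1/\epsilon,1/\alpha,1/\nu_0\big)\sqrt T\ln^{10}T .$$

**Comparison to Li and Stoltz (2026).** Their spectral assumptions imply $\alpha,\epsilon,\nu_0>0$. Their oracle is one particular policy, so its expected reward is at most $V_T(b_1)$. For Gaussian noise, Corollary 4.3 thus bounds the expectation of their actual-reward regret by $\widetilde O(\sqrt T)$, in place of $T^{7/8}$.

### 4.3. Lower Bounds

**Theorem 4.4.** Let $L\ge4$, $T\ge2L$, $H=4(L+1)$ and $n=T/(L+1)$. In each case below there is a set of $O(H)$ letters on which, for every strategy, some model with $H$ states and $\epsilon\ge2/H^2$ has the stated properties.

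1. The model is an $(HT)^4$-regular hidden Markov bandit, and
$$\mathbb ER_T\ge\min\{n,\sqrt{2^Ln}\}/256-1.$$
2. Provided $n\le8^L$, the model has action-dependent transitions, $\alpha\ge1/3$, $p_{\min}\ge1/(6H^2)$, and
$$\mathbb ER_T\ge n^{2/3}/256.$$

By part 1, a bound with no conditioning term must have a coefficient of $\sqrt T$ that is exponential in $H$. At $T=2^L$, the regret is of order at least $T/\ln T$, while $H,J,S$ are polylogarithmic in $T$. So the exponent $168$ in Theorem 4.1 cannot be lowered below $1/4$.

Take $L$ of order $\ln T$ in part 2. For controlled chains, no bound $\mathrm{poly}(H,J,1/\epsilon,1/\alpha,1/p_{\min})\,T^c$ can then hold with $c<2/3$. Together with Corollary 4.2, this separates controlled from uncontrolled chains.

### 4.4. Proof Sketch for Theorem 4.1

After the warm-up, each surviving model matches the true law of short random experiments to accuracy $\rho\approx T^{-1/4}$. Committing to one of them could cost $T\rho\approx T^{3/4}$. Their parameters need not be close to the true ones, so a Taylor expansion in the parameters is not available.

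Instead, (2) writes the likelihood as a product of matrices. We expand this product according to the stretches of consecutive factors in which two models differ. A stretch covering $j$ letters has size $\rho^{\max\{1,\lceil j/2\rceil\}}$, although the individual factors may differ greatly. Up to an error $\rho^3\ll T^{-1/2}$, only terms with at most two short stretches remain.

These terms are linear in a vector of dimension $O(H^4J^4)$, where $H$ is the true number of states. The determinant argument for linear bandits then bounds the prediction errors. The penalty in Box A pays for candidates with many states or a large span.

## 5. Limitations and Future Work

The result is statistical. Box A searches a large set of models and plans in each of them, so it is not computationally efficient. The polynomial degrees are large, and the optimal ones are unknown.

Li and Stoltz need only moment conditions on the noise. We need Assumption 2.1, or an approximation of it, because our benchmark uses the whole reward distribution. We also do not bound their belief-based pseudo-regret, which charges every departure from their oracle, including profitable ones.

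## Appendix A. Forgetting Properties and the Span

The arguments of this appendix are classical; compare Cappé et al. (2005) and Platzman (1980). Only (C1) is assumed. Integrating it over $w$ gives $\bar M^\ell\ge1/\kappa$ entrywise. Hence $H\le\kappa$ and
$$\|b\bar M^n-\pi\|_1\le2(1-1/\kappa)^{\lfloor n/\ell\rfloor}.\tag{3}$$

**Lemma A.1.** For all words $u,v$, we have $\pi B_u\ge p(u)/\kappa$ entrywise, and
$$p(u)p(v)\le\kappa\,p(uv).\tag{4}$$
If a word $w$ of length $n$ has positive density from both $b$ and $b'$, then
$$\|b\cdot w-b'\cdot w\|_1\le2(1-1/\kappa)^{\lfloor n/\ell\rfloor}.\tag{5}$$

*Proof.* For $y$ of length $\ell$, apply (C1) to the last $\ell$ letters of $yu$. This gives $\pi B_{yu}\ge p(yu)/\kappa$, and integrating over $y$ proves the first claim. Then $p(uv)\ge\kappa^{-1}p(u)\sum_h(B_v\mathbf 1)(h)\ge\kappa^{-1}p(u)p(v)$.

For (5), absorb the first few letters into $b$ and $b'$, so that $w=w_1\cdots w_j$ with blocks of length $\ell$. Write $B_{w_i}=D_iP_i$, where $D_i$ is diagonal and $P_i$ is stochastic with entries at least $1/\kappa$.

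Then $b\cdot w$ is the last marginal of the law on $(h_0,\dots,h_j)$ proportional to $b(h_0)\prod_iB_{w_i}(h_{i-1},h_i)$. This law is Markov, with transitions
$$\frac{P_i(h,h')\,c_i(h')}{(P_ic_i)(h)}\ \ge\ \frac1\kappa\,\frac{c_i(h')}{\sum_{h''}c_i(h'')},\qquad c_i=B_{w_{i+1}\cdots w_j}\mathbf 1 .$$
The transitions do not depend on $b$, and each contracts $\ell^1$ distances between laws by the factor $1-1/\kappa$. ∎

In particular, $p(w)>0$ if and only if $p(z)>0$ for every letter $z$ of $w$.

**Lemma A.2.** Let $\overline V_n$ and $\underline V_n$ be the maximum and minimum of $V_n$. Then $\overline V_n-\underline V_n\le\ell\kappa$, and some $g\in[0,1]$ satisfies $\underline V_n\le ng\le\overline V_n$ for all $n$.

*Proof.* After $\ell$ rounds, all entries of the belief are at least $1/\kappa$. The belief is therefore a mixture giving weight $1/\kappa$ to a minimizer of $V_n$. By convexity,
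$$\overline V_{n+\ell}\le\ell+\underline V_n/\kappa+(1-1/\kappa)\overline V_n .$$
Also $\underline V_{n+\ell}\ge\underline V_n$. So $s_n=\overline V_n-\underline V_n$ satisfies $s_{n+\ell}\le\ell+(1-1/\kappa)s_n$, and $s_n\le\ell$ for $n<\ell$. Induction gives $s_n\le\ell\kappa$.

The sequence $\overline V_n$ is subadditive and $\underline V_n$ is superadditive. By Fekete's lemma, $\overline V_n/n$ tends to its infimum and $\underline V_n/n$ to its supremum. The two limits agree because $s_n$ is bounded. ∎

## Appendix B. Proof of Proposition 2.3

**Parts 1 and 2.** The first claim of part 1 is the inequality $B_z(h,h')\ge\epsilon q_h(z)$. For the second, choose $\ell$ with $M^\ell>0$ and use $B_w(h,h')\ge c^{-\ell}M^\ell(h,h')(B_w\mathbf 1)(h)$. For part 2, note that $|f(z)|\le K\|f\|_1$ and that $z$ has stationary probability $p(z)/K$.

**Part 3.** Let $\mathcal U_j$ be the span of the rows $\pi B_u$ with $|u|=j$. Stationarity gives $\mathcal U_j\subseteq\mathcal U_{j+1}$. The space $\mathcal U_{j+1}$ is spanned by the vectors $yB_z$ with $y\in\mathcal U_j$. So the sequence is constant from its first repetition, and $\mathcal U=\mathcal U_H$ contains every $\pi B_u$ and is invariant under every $B_z$. In the same way, the span $\mathcal O$ of the columns $B_v\mathbf 1$ with $|v|=H$ contains all such columns and is invariant.

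The vectors $\int\psi(u)\,\pi B_u\,du$, over tests of length $H$, span $\mathcal U$. Indeed, if a column $c$ annihilates all of them, then $u\mapsto\pi B_uc$ vanishes almost everywhere. This function lies in $\mathcal V^{\otimes H}$, so it vanishes identically by Assumption 2.1.

Choose $\psi_1,\dots,\psi_H$ so that these vectors are the rows of a matrix $G$ with row space $\mathcal U$. Similarly, choose $\phi_1,\dots,\phi_H$ so that the columns $\int\phi_i(v)B_v\mathbf 1\,dv$ form a matrix $F$ with column space $\mathcal O$.

Let $X$ be the pseudo-inverse of $GF$, and set $\Pi=FXG$. Since $GF\,X\,GF=GF$, we have $y\Pi c=yc$ for all $y\in\mathcal U$ and $c\in\mathcal O$. Now $B_zc\in\mathcal O$ and $y\Pi B_z\in\mathcal U$, so
$$yB_zc=y\Pi B_zc=y\Pi B_z\Pi c.$$
With $y=\pi B_u$ and $c=B_v\mathbf 1$, this is (2) for $W(z)=X(GB_zF)X$. The entries $p(\psi_iz\phi_j)$ of $GB_zF$ lie in $\mathcal V$ and are at most $p(z)$ in absolute value. This proves (C3) for some $\kappa$.

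**Part 4.** The functional $\sum_hc_hq_h\mapsto\alpha c_i$ has norm at most $1$. By the Hahn–Banach theorem, some test $\phi_i$ of length one satisfies $\int\phi_iq_h\,dz=\alpha\mathbb 1\{h=i\}$. Take $\psi_i=\phi_i$. Because $M$ does not depend on the action,
$$p(u\phi_i)=\alpha\,(\pi B_u)(i),\qquad p(\psi_iv)=\alpha\,\pi(i)\,(MB_v\mathbf 1)(i),$$
$$p(uzv)=\sum_i(\pi B_u)(i)\,q_i(z)\,(MB_v\mathbf 1)(i).$$
So (2) holds with the diagonal matrix $W_{ii}(z)=q_i(z)/(\alpha^2\pi(i))$. Since $\pi(i)\ge\epsilon$, its entries sum to at most $p(z)/(\alpha\epsilon)^2$. ∎

## Appendix C. Linearization without Identifiability

**Lemma C.1.** Let $\kappa$ be an integer. Fix a $\kappa$-regular model with $H$ states and stationary density $p$. There is a map $\Phi$ from words to $\mathbb R^D$, with $D\le165H^4J^4$, that has the following property.

Let $\theta$ be any $\kappa$-regular model, with any number of states and with stationary density $p'$. Let $n\ge1$, and suppose that
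$$\zeta\ :=\ 54(n+1)\kappa^{10}\Delta\ \le\ 1,\qquad\text{where }\ \Delta=\int_{\mathcal Z^{2\kappa+1}}|p'-p| .$$
Then some $e_\theta\in\mathbb R^D$ satisfies, for all words with $|w|\le n$ and $p(w)>0$,
$$\Big|\frac{p'(w)}{p(w)}-1\Big|\le3\zeta,\qquad\Big|\frac{p'(w)}{p(w)}-\langle\Phi(w),e_\theta\rangle\Big|\le3\zeta^3 .$$

*Proof. Step 1: A common representation.* By stationarity, we may pad all tests on their outer side to length $\kappa$. Index the tests of the fixed model by $I$ and those of $\theta$ by a disjoint set $I'$. Add an index $0$ with $\phi_0=\psi_0=1$. On $\{0\}\cup I\cup I'$, define the matrices
$$A(w)_{ij}=p(\psi_iw\phi_j),\qquad A'(w)_{ij}=p'(\psi_iw\phi_j).$$
Write $A,A'$ when $w$ is empty. Extend the matrices $W(z)$ and $W'(z)$ of the two models by zeros, so that they are supported on $I\times I$ and $I'\times I'$ respectively.

Integrating (2) against tests at both ends gives
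$$A(uzv)=A(u)W(z)A(v),\qquad A'(uzv)=A'(u)W'(z)A'(v).\tag{6}$$
Let $\|\cdot\|$ be the largest absolute entry and $|\cdot|$ the sum of absolute entries. Then $\|XWX'\|\le\|X\|\,|W|\,\|X'\|$. Also $\|A(w)\|=A(w)_{00}=p(w)$, and likewise for $A'$.

Put $\rho=\kappa\Delta\le1$. Marginalization gives $\|A'-A\|\le\rho$. Each entry of $A'(z)-A(z)$ is a function in $\mathcal V$ of norm at most $\Delta$. For $p(z)>0$, condition (C2) therefore yields
$$\|A'(z)-A(z)\|\le\rho\,p(z).$$
In particular $p'(z)\le2p(z)$, so $Y(z)=W'(z)-W(z)$ satisfies $|Y(z)|\le3\kappa\,p(z)$.

*Step 2: Defects are small.* The matrix $Y(z)$ need not be small. We define the *defects*
$$E(\varnothing)=A'-A,\qquad E(z_1\cdots z_j)=A'Y(z_1)A'\cdots Y(z_j)A',$$
and give $E(u)$ the *order* $o(u)=\max\{1,\lceil|u|/2\rceil\}$. By (6),
$$E(z)=A'(z)-A(z)-E(\varnothing)W(z)A'-AW(z)E(\varnothing).$$
Hence $\|E(z)\|\le3\kappa\rho\,p(z)$.

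For odd $j$, we have $E(z_1\cdots z_j)=E(z_1)Y(z_2)E(z_3)\cdots E(z_j)$. For even $j$, the same factorization ends with $E(z_{j-1})Y(z_j)A'$. In all cases,
$$\|E(u)\|\le(9\kappa^2\rho)^{o(u)}\prod_{z\text{ in }u}p(z).\tag{7}$$

*Step 3: Expansion.* For $w=z_1\cdots z_j$, (6) gives $A'(w)=A'W'(z_1)A'\cdots W'(z_j)A'$. Substitute $W'=W+Y$ and expand. In each term, the factors $W$ cut the product into segments. Each segment is a defect $E(u)$ with $u$ nonempty, or a single $A'$. Replace each single $A'$ by $A+E(\varnothing)$ and expand again.

The order of a term is the sum of the orders of its defects. The only term of order $0$ is $A(w)$.

Consider a term of order $s\ge1$ with $k\le s$ defects. By (6), merge each maximal run $AW(\cdot)A\cdots W(\cdot)A$ into one factor $A(v)$, where $v$ may be empty. There remain:

- at most $k+1$ factors $A(v)$;
- at most $2k$ factors $W$, since each is adjacent to a defect;
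- $k$ defects, which contain at most $2s$ letters in total.

These words $v$ and single letters cut $w$ into at most $5s+1$ pieces. By (7), (C3) and (4), the norm of the term is at most
$$(9\kappa^2\rho)^s\,\kappa^{2s}\prod_{\text{pieces}}p(\text{piece})\ \le\ (9\kappa^9\rho)^s\,p(w).\tag{8}$$

A term is determined by the starting positions and lengths of its defects. There are at most $n+1$ starting positions, and at most three lengths of each order. With $x=1/(6(n+1))$,
$$\sum_{\text{terms}}x^{\text{order}}\le\Big(1+\frac{3x}{1-x}\Big)^{n+1}\le3 .$$
Since $9\kappa^9\rho=\zeta x$, the terms of order at least $s$ have total norm at most $3\zeta^sp(w)$. Taking $s=1$ and the entry $(0,0)$ proves the first claim.

*Step 4: Terms of order at most two.* Such a term has no defect, one defect of length at most $4$, or two defects of length at most $2$. Every defect and every factor $A$ is bordered by factors $W$ or by the ends of the product. The $(0,0)$ entry of the term therefore involves only indices in $\{0\}\cup I$. On these indices, $A$ and $W$ depend only on the fixed model.

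As a function of its letters, each entry of $E(z_1\cdots z_j)$ lies in $\mathcal V^{\otimes j}$. In a fixed basis of $\mathcal V$, the relevant entries have $(H+1)^2J^j$ coefficients. These depend on $\theta$ but not on $w$.

Let $e_\theta$ list the constant $1$, the coefficients for $j\le4$, and all pairwise products of the coefficients for $j\le2$. Its length is at most
$$1+5(H+1)^2J^4+9(H+1)^4J^4\le165H^4J^4.$$
The sum of the $(0,0)$ entries of the terms of order at most two, divided by $p(w)$, is a linear form in $e_\theta$. Its coefficients depend only on $w$ and the fixed model; call them $\Phi(w)$. Step 3 with $s=3$ proves the second claim. ∎

## Appendix D. Proof of Theorem 4.1

Let $\star$ denote the true model, with parameters $H,S,g$ and stationary density $p$.

### D.1. Reductions

Always $R_T\le T$. If $\kappa>\bar\kappa$, then $T<\kappa^{168}$. If $N\ge T$, then $R_T\le N$. The theorem holds in both cases. So assume $\kappa\le\bar\kappa$ and $N<T$. For large $c_0$, this forces $T$ to exceed any given numerical constant.

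Models with $H'$ states lie on the unit sphere of a normed space of dimension at most $2H'^2J$. Each separated set in $\Theta$ thus has at most $(12T^2/\delta)^{2H'^2J}$ elements. By Appendix A, $H_\theta\le\bar\kappa$ and $S_\theta\le\bar\kappa^2+1\le3T$ on $\Theta$. So $\Theta$ is finite, and
$$\sum_{\theta\in\Theta}e^{-\beta H_\theta^2}\le3T\sum_{H'\ge1}(12T^2/\delta)^{-2H'^2J}\le\delta/8.\tag{9}$$

Some member of $\Theta$ has the same $H$ and $S$ as the true model and lies within $\delta/(4T^2)$ of it. Couple the two models round by round. Under any policy, their trajectory laws are within total variation $\delta/(4T)$, so their optimal values differ by at most $1$. At a cost of $\delta/4$ in probability and $1$ in regret, we may assume $\star\in\Theta$.

### D.2. The Confidence Sets

Let $b_t^\theta$ be the belief of $\theta$ after $z_1\cdots z_{t-1}$. Let $P_t^\theta$ be its predicted law of $z_t$ under the decision rule used in round $t$. These laws have densities $b^\theta_tB^\theta_z\mathbf 1$ with respect to a measure that does not depend on $\theta$. Write $\mathbb E_t$ for expectation under $P_t^\star$, and set
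$$\mathsf h_t(\theta)=\int\Big(\sqrt{dP_t^\theta}-\sqrt{dP_t^\star}\Big)^2,\qquad\mathsf v_t(\theta)=\mathrm{TV}(P_t^\theta,P_t^\star),\qquad Z_t(\theta)=\frac{\mathcal L_t(\theta)}{\mathcal L_t(\star)}.$$

Both $Z_t(\theta)$ and $\sqrt{Z_t(\theta)}\exp\big(\frac12\sum_{s\le t}\mathsf h_s(\theta)\big)$ are nonnegative supermartingales starting from $1$. By Ville's inequality and (9), with probability at least $1-\delta/4$ neither ever exceeds $e^{\beta H_\theta^2}$, for any $\theta$. Members of $\mathcal C_t$ satisfy $Z_t(\theta)\ge e^{-\beta H^2}$. So on this event, for all $t$,
$$\star\in\mathcal C_t,\qquad\sum_{s\le t}\mathsf h_s(\theta)\le3\beta H_\theta^2H^2\quad\text{for all }\theta\in\mathcal C_t.\tag{10}$$

Next we analyze the warm-up. Let $\tau=\bar\kappa^2\lceil\ln(2\bar\kappa T)\rceil$. For every model in $\Theta$, the bounds (3) and (5) are at most $1/(\bar\kappa T)$ at length $\tau$. Put $\Delta(\theta)=\int_{\mathcal Z^{2\bar\kappa+1}}|p_\theta-p|$.

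The warm-up contains at least $\lfloor N/(4\tau)\rfloor\ge N/(8\tau)$ disjoint blocks of length $\tau+2\bar\kappa+1$. Given the past, the laws of a block under $\theta$ and $\star$ are at $L^1$ distance at least $\Delta(\theta)-2/T$. This follows by applying (3) to the first $\tau$ rounds and keeping only the last $2\bar\kappa+1$ letters.

Two laws at $L^1$ distance $d$ have Hellinger affinity at most $e^{-d^2/8}$. Therefore
$$\mathbb E\sqrt{Z_N(\theta)}\le\exp\Big(-\frac N{64\tau}\big(\Delta(\theta)-2/T\big)_+^2\Big).$$
By Markov's inequality and (9), with probability at least $1-\delta/8$ no $\sqrt{Z_N(\theta)}$ exceeds $e^{\beta H_\theta^2}$ times this bound. Since $H,H_\theta\le\bar\kappa$, we then have
$$\mathcal C_N\subseteq\Theta_0:=\Big\{\theta\in\Theta:\ \Delta(\theta)\le2/T+10\bar\kappa\sqrt{\beta\tau/N}\Big\}.\tag{11}$$
From now on, we work on the events (10) and (11).

### D.3. Prediction Errors Are Nearly Linear

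Apply Lemma C.1 with $\bar\kappa$ and $n=\tau+1$. For $\theta\in\Theta_0$,
$$\zeta\le C\bar\kappa^{14}\sqrt{\beta\ln^3(2T)/N}\le C\,c_0^{-1/2}\,T^{1/12-1/4}\le T^{-1/6}/100,$$
once $c_0$ is large enough. Write $\Lambda_\theta(w)=p_\theta(w)/p(w)$. For $t>N$, let $w_t$ be the last $\tau$ letters, and set $\Psi_t(z)=\Phi(w_tz)-\Phi(w_t)$.

Fix $\theta\in\mathcal C_N$. Its likelihood is positive at time $N$. It stays positive almost surely, since its beliefs are at least $1/\bar\kappa$ and $p_\theta(z)>0$ whenever $p(z)>0$.

By (5), $b_t^\theta$ is within $1/(\bar\kappa T)$ of $\pi_\theta\cdot w_t$, whose entries are at least $1/\bar\kappa$. So the predictive density of $\theta$ equals $p_\theta(w_tz)/p_\theta(w_t)$ up to a factor in $[1-1/T,1+1/T]$. The same holds for $\star$.

For $p(z)>0$, let $1+\gamma(z)$ be the ratio of the predictive densities of $\theta$ and $\star$. Then
$$\big|1+\gamma(z)-\Lambda_\theta(w_tz)/\Lambda_\theta(w_t)\big|\le3/T.$$
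Lemma C.1 now gives $|\Lambda_\theta(w_t)-1|\le0.03$, together with
$$|\gamma(z)|\le T^{-1/6}/2,\qquad\big|\Lambda_\theta(w_t)\gamma(z)-\langle\Psi_t(z),e_\theta\rangle\big|\le6\zeta^3+4/T\le T^{-1/2}.$$
We also have
$$\mathsf v_t(\theta)=\mathbb E_t[\gamma_-],\qquad \mathsf h_t(\theta)\ge\mathbb E_t\big(\sqrt{1+\gamma}-1\big)^2\ge\mathbb E_t[\gamma^2]/5.$$
With $\Sigma_t=\mathbb E_t[\Psi_t\Psi_t^\top]$, it follows that
$$e_\theta^\top\Sigma_te_\theta\le C\big(\mathsf h_t(\theta)+1/T\big),\qquad\mathsf v_t(\theta)^2\le C\big(e_\theta^\top\Sigma_te_\theta+1/T\big),\qquad\mathsf v_t(\theta)\le T^{-1/6}.\tag{12}$$

We normalize coordinates with a barycentric spanner (Awerbuch and Kleinberg, 2008). Restrict to the span of $\{e_\theta:\theta\in\Theta_0\}$, whose dimension we still call $D$. Choose from this finite set a basis of maximal absolute determinant. By Cramer's rule, every $e_\theta$ has coordinates in $[-1,1]$.

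The dual coordinates of $\Psi_t(z)$ are the numbers $\langle\Psi_t(z),e_\theta\rangle$ for the basis vectors. By Lemma C.1, they also lie in $[-1,1]$. Thus $\|e_\theta\|_2^2\le D$ and $\operatorname{tr}\Sigma_t\le D$.

### D.4. Summing the Errors over Stages

This step adapts the determinant argument of Abbasi-Yadkori et al. (2011). Let stage $k$ have $n_k$ rounds, and abbreviate $H_k,S_k,g_k,e_k$ for the quantities attached to $\theta_k$. Put
$$G_k=\frac1D\mathrm{Id}+\sum_{N<t<t_k}\Sigma_t,\qquad y_k=\ln\frac{\det G_{k+1}}{\det G_k},$$
with $t_{k+1}=T+1$ for the last stage. The determinant–trace inequality gives
$$\sum_ky_k\le D\ln(1+DT).\tag{13}$$
We claim that
$$S_k\sum_{t\text{ in stage }k}\mathsf v_t(\theta_k)\le\frac{n_kH_k^2S_k^2}{\sqrt T}+C\sqrt T\Big(\beta H^2y_k+\frac{n_k}T\Big).\tag{14}$$

Suppose first that $y_k>1$. By the last bound in (12), the left side is at most $(\bar\kappa^2+1)\lceil\sqrt T\rceil T^{-1/6}\le C\sqrt T$, which suffices.

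Suppose now that $y_k\le1$. By (10) and (12), $e_k^\top G_ke_k\le C\beta H_k^2H^2$. The eigenvalues of $G_k^{-1/2}G_{k+1}G_k^{-1/2}$ are at least $1$ and have product $e^{y_k}$. Hence
$$e_k^\top(G_{k+1}-G_k)e_k\le(e^{y_k}-1)\,e_k^\top G_ke_k\le C\beta H_k^2H^2y_k .$$
By (12), the sum $X_k$ of $\mathsf v_t(\theta_k)^2$ over the stage is at most $C(\beta H_k^2H^2y_k+n_k/T)$. The left side of (14) is at most
$$S_k\sqrt{n_kX_k}\le\frac{n_kH_k^2S_k^2}{\sqrt T}+\frac{\sqrt T\,X_k}{4H_k^2},$$
which proves the claim.

### D.5. From Prediction Errors to Regret

For $t$ in stage $k$, let $U_t(z)=r+V^{\theta_k}_{T-t}(b_t^{\theta_k}\cdot z)$. Its range has length at most $S_k$. By (1) and the choice of action, $V^{\theta_k}_{T-t+1}(b_t^{\theta_k})=\int U_t\,dP_t^{\theta_k}$. With $\xi_t=\mathbb E_tU_t-U_t(z_t)$, we get
$$V^{\theta_k}_{T-t+1}(b_t^{\theta_k})-V^{\theta_k}_{T-t}(b_{t+1}^{\theta_k})-r_t\le S_k\mathsf v_t(\theta_k)+\xi_t .$$
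Summing over the stage and using Lemma A.2 gives
$$n_kg_k-\sum_tr_t\le2S_k+S_k\sum_t\mathsf v_t(\theta_k)+\sum_t\xi_t.\tag{15}$$

Set $\xi_t=0$ in stages where the confidence set is empty. The $\xi_t$ are martingale differences. By Hoeffding's lemma, the exponential of the running sum of $\xi_t/\sqrt T-S_k^2/(8T)$ is a supermartingale. So with probability at least $1-\delta/8$,
$$\sum_{t>N}\xi_t\le\sum_k\frac{n_kS_k^2}{8\sqrt T}+\sqrt T\ln(8/\delta).$$

In a complete stage, $2S_k\le2n_kH_k^2S_k^2/\sqrt T$. In the last stage, $2S_k\le C\sqrt T$. Combining these bounds with (13)–(15) yields
$$\sum_kn_k\Big(g_k-\frac{4H_k^2S_k^2}{\sqrt T}\Big)-\sum_{t>N}r_t\le C\sqrt T\,\beta H^2D\ln(1+DT).$$

The true model is a candidate in every stage, so each parenthesis is at least $g-4H^2S^2/\sqrt T$. Since $V_T(b_1)\le Tg+S$ and $g\le1$,
$$R_T\le N+S+4H^2S^2\sqrt T+C\sqrt T\,\beta H^2D\ln(1+DT).$$
Substituting $N$, $\beta$, $D\le165H^4J^4$ and $H\le\bar\kappa$ gives the stated bound. The failure probabilities add up to at most $3\delta/4$. ∎

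## Appendix E. Proof of Corollary 4.3

Divide the rewards by $\sigma$. The noise is then standard, with density $\mathsf n$, and the means satisfy $|\mu|\le1/\sigma$. All $o(1)$ terms below depend only on $\sigma$. By adjusting $C_\sigma$, we may assume that $T$ is large.

**Approximation.** Let $R=5\sqrt{\ln T}$ and $k=\lceil20\ln T/\ln\ln T\rceil$. Let $E_k$ be the Taylor polynomial of the exponential of degree $k$. For $|r|\le R$, the relative error of $E_k(\mu r)$ as an approximation of $e^{\mu r}$ is at most
$$e^{2R/\sigma}(R/\sigma)^{k+1}/(k+1)!=T^{-10+o(1)}.$$
The Gaussian mass outside $[-R,R]$ is at most $T^{-12}$. Replace each reward density by the density proportional to $\mathsf n(r)E_k(\mu r)$ on $[-R,R]$. This changes the density by at most $T^{-9}$ in $L^1$, and its mean by at most $T^{-8}$. So the expected total reward of any policy changes by at most $1$.

The new model satisfies Assumption 2.1 for the space of functions $\mathsf n(r)P_{x,a}(r)$ with $\deg P_{x,a}\le k$. Thus $J=|\mathcal X|K(k+1)$.

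**Regularity.** The new model has the same $\epsilon$. Its constant $\alpha$ is at least $\alpha-HT^{-9}$. We may assume this exceeds $\alpha/2$, since otherwise the trivial linear bound on the regret suffices. Proposition 2.3 then gives (C1) and (C3).

For (C2), we use two classical inequalities for a polynomial $P$ of degree at most $k$. Let $\|P\|$ be its supremum on $[-\sqrt k,\sqrt k]$. Chebyshev's growth bound gives $|P(r)|\le(2R/\sqrt k)^k\|P\|$ for $|r|\le R$. Markov's derivative bound gives $\|P\|\le4k^2\int_{-\sqrt k}^{\sqrt k}|P|$. So for $f\in\mathcal V$,
$$|f(z)|\le CKk^2e^{k/2}(2R/\sqrt k)^k\,\mathsf n(r)\|f\|_1=K\,T^{o(1)}\,\mathsf n(r)\|f\|_1 .$$
Since $p(z)\ge\nu_0T^{-o(1)}\mathsf n(r)$, condition (C2) holds with constant $KT^{o(1)}/\nu_0$.

**Conclusion.** Map $[-R,R]$ affinely onto $[0,1]$ and run Box A with $\delta=1/T$. If a reward ever falls outside $[-R,R]$, play arbitrarily afterwards. Theorem 4.1, multiplied by $2R\sigma$, gives the result. ∎

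## Appendix F. Proof of Theorem 4.4

The construction encodes a parity in a hidden chain, as in Mossel and Roch (2005). The costly resetting action in part 2 follows Chen et al. (2023).

**The models.** A state is a triple $(i,u,v)$, with a position $i\in[L+1]$ and signs $u,v$. The initial state is uniform, and the context is $i$. With probability $1/(2(L+1))$, the chain *jumps* to a uniform state. Otherwise it moves to $(i+1,v,v')$, where positions are cyclic and $v'$ is a fresh uniform sign. Thus $\epsilon\ge2/H^2$.

Fix a key $k\in\{\pm1\}^L$ and $\Delta\in[0,1/2]$. The arms are $a=\pm1$, and the reward is $(1+y)/2$ for a random sign $y$. Given the state, the mean of $y$ is:

- $\Delta v$, if $i=1$ and $a=k_1$;
- $uv$, if $2\le i\le L$ and $a=k_i$;
- $au$, if $i=L+1$;
- $0$ otherwise.

For part 2 only, add a third arm, the *probe*. Its reward encodes $(u,v)$ by four distinct values in $(0,1/4]$, and it forces a jump. The probe letters show that $\alpha\ge1/3$. Also $p_{\min}\ge(2/H^2)/12$.

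**What the learner can infer.** We also tell the learner when jumps occur, which can only help it. Given the past, $v$ is uniform and independent of $u$.

At a position $i\ge2$, suppose the chain came from position $1$ without a jump while the arms $k_1,\dots,k_{i-1}$ were played. Then the conditional mean of $u$ is $\Delta$ times the product of the last $i-1$ observed signs. In every other case it is $0$. This follows by induction:

- At position $1$, the key arm gives $\mathbb E[v\mid y]=\Delta y$.
- At positions $2,\dots,L$, the key arm gives $v=uy$, with $y$ independent of $u$.
- Every other outcome of an arm $\pm1$ is independent of $v$, and a jump resets both signs.

Let $N_k$ count the arrivals at position $L+1$ that follow an uninterrupted pass in which $k$ was played. Then $\sum_kN_k\le n$. Let $N_\circ$ count the probes.

Let $\mathbb P_k$ be the law of the observations. Let $\mathbb P_0$ be this law when $\Delta=0$; it does not depend on the key. The conditional laws under $\mathbb P_0$ and $\mathbb P_k$ differ only in rounds counted by $N_k$ or $N_\circ$. Each such round contributes at most $-\frac12\ln(1-\Delta^2)\le\Delta^2$ to the relative entropy.

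Choose $k$ with $\mathbb E_0N_k\le n2^{-L}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le\Delta^2\big(n2^{-L}+\mathbb E_0N_\circ\big).\tag{16}$$

**The regret.** The learner's expected reward is at most $T/2+(\Delta/2)\mathbb E_kN_k$.

Consider the policy that plays $k_i$ at position $i\le L$, and the product of the last $L$ signs at position $L+1$. Its expected number of uninterrupted passes is
$$\frac{T-L}{L+1}\Big(1-\frac1{2(L+1)}\Big)^L\ge\frac n4 .$$
So $V_T(b_1)\ge T/2+\Delta n/8$. If the right side of (16) is at most $1/128$, Pinsker's inequality gives $\mathbb E_kN_k\le n/16+n/16$. In that case,
$$\mathbb E_kR_T\ge\Delta n/16.\tag{17}$$

**Part 2.** If $\mathbb E_0N_\circ\ge n^{2/3}$, the regret in the model with $\Delta=0$ is at least $n^{2/3}/4$. Otherwise take $\Delta=n^{-1/3}/16$. Since $n2^{-L}\le n^{2/3}$, the bound (16) is at most $1/128$, and (17) proves the claim.

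**Part 1.** There is no probe. Take $\Delta=\min\{1,\sqrt{2^L/n}\}/16$, so that (17) applies.

To control regularity, let the context also display $(u,v)$ with probability $T^{-2}$, independently in each round. This raises the learner's expected reward by at most $1$ and does not lower the optimal value. Now $\alpha\ge T^{-2}$ and $p_{\min}\ge1/(4H^2T^2)$. By Proposition 2.3, the model is $(HT)^4$-regular. ∎
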